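# How Much Feedback at the Top Does NDCG Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning to rank when the learner orders $m$ documents, sees the relevance of only the top $k$, and is evaluated by the NDCG of the whole list. Chaudhuri and Tewari showed that regret is linear for $k=1$ and asked what happens for larger $k$. We determine the minimax regret jointly in $m$, $k$, the horizon $T$ and the number of competing rankers. Our bounds match up to polylogarithmic factors whenever $k/m$ is bounded away from one. If a fraction $\alpha$ of the list is judged and $T$ is subexponential in $m$, the regret exponent is $(2-2\alpha)/(2-\alpha)$ for $\alpha\le 1/2$ and $2/3$ for $\alpha\ge1/2$. With unlimited time, the average regret falls to $\exp(-\Theta(k^2/m))$ and no further. Near-optimal ranking therefore takes about $\sqrt m$ judgments per query with unlimited time, and about $m/\log m$ with polynomially many rounds. For the NDCG calibrated squared loss with linear scoring functions, the optimal exponent is $\max\{1/2,1-\alpha\}$, and an efficient algorithm attains it.

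## 1 Introduction

Relevance judgments are expensive, so a ranking system usually obtains them for only part of each list. Chaudhuri and Tewari (2015, 2016) modelled this as an online game in which the learner sees the relevance of its top $k$ documents but is evaluated on all $m$. For unnormalized measures such as DCG, and for several convex surrogates, they obtained $O(T^{2/3})$ regret with $k\le 2$. NDCG behaves differently, because its normalizer depends on every document. They proved that top-1 feedback forces linear regret for NDCG and for every surrogate calibrated to it. The case $k>1$ was left open there and again in Chaudhuri and Tewari (2017). Zhang and Tewari (2023) later settled all $k$ for pairwise loss, DCG and precision, but not for the normalized measures.

The usual tool for such questions is the classification of finite partial monitoring games (Bartók et al., 2014). It fixes the game and assigns it one of the rates $0$, $\sqrt T$, $T^{2/3}$ or $T$. That does not tell us how many documents should be judged. The constant in front of $T$ can be exponentially small in $m$, and then the regret at all realistic horizons follows a different law.

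Our first contribution is to find this law. Let the learner compete with $N$ rankers, and put $\tau=T/\log_2N$. We give an explicit formula for the minimax average regret (Theorems 4.1 and 5.1). The upper bound allows adversarial queries and graded relevance. The lower bound needs only linear rankers and stochastic binary relevance. The main regimes are as follows, with lower-order factors omitted.

| Feedback and horizon | Average regret |
|---|---|
| $k\lesssim\sqrt m$, or $k\lesssim m/\ln(m\tau)$ | constant |
| $k=\alpha m$, $0<\alpha\le 1/2$, $\ln\tau=o(m)$ | $\tau^{-\alpha/(2-\alpha)}$ |
| $k=\alpha m$, $1/2\le\alpha<1$, $\ln\tau=o(m)$ | $\tau^{-1/3}$ |
| $k\le m/2$, $\tau\to\infty$ | $\exp(-\Theta(k^2/m))$ |

Lattimore (2022) constructed infinite games with arbitrary regret exponents in $[1/2,1]$. Here a continuum of exponents comes from a standard ranking measure.

Our second contribution concerns the surrogate game of Chaudhuri and Tewari (2016). For their example of a calibrated surrogate, the normalized squared loss, we determine the minimax regret for every $k\le m-2$ up to polynomial factors in the problem size and $\ln T$ (Theorem 6.1).

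The proofs reduce NDCG to a scalar problem: deciding from a sample whether a population contains any marked item. We owe several ideas to work on that problem.

- The threshold $\sqrt m$ and the error $\exp(-\Theta(k^2/m))$ are those of polynomial approximation of OR (Nisan and Szegedy, 1994; Buhrman et al., 1999). Bogdanov et al. (2016) developed the dual view through indistinguishable distributions.
- An elbow at sampling fraction $1/2$ was found for lossy population recovery by Polyanskiy, Suresh and Wu (2017).
- Williamson (2021, 2026) used discrete Chebyshev and Hahn polynomials, and their behaviour under hypergeometric sampling, to study symmetric indistinguishable distributions.

Our new steps are a reduction from graded NDCG to the scalar problem that loses no factor of $m$, and a converse that makes the learner pay for each informative observation.

## 2 Preliminaries

An instance is a matrix $X\in\mathbb R^{m\times d}$ whose rows represent documents. Relevance is a vector $R\in\{0,\dots,R_{\max}\}^m$. A permutation $\sigma$ maps ranks to documents. Put
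$$G(r)=2^r-1,\qquad \bar G=G(R_{\max}),\qquad D(i)=\frac1{\log_2(1+i)},\qquad z(r)=\sum_{i=1}^rD(i).$$
For $A\subseteq[m]$, let $Z(A)$ be the ideal DCG of the sublist $A$, that is, the maximum of $\sum_iD(i)G(R_{a_i})$ over orderings $a_1,a_2,\dots$ of $A$. The *normalized gain vector* is $v(R)=(G(R_j)/Z([m]))_{j\le m}$, with $v(0)=0$. Then
$$\mathrm{NDCG}(\sigma,R)=\langle D_\sigma,v(R)\rangle,\qquad D_\sigma=\big(D(\sigma^{-1}(j))\big)_{j\le m}.$$
We measure vectors in the norm $\|x\|_D=\max_\sigma\sum_iD(i)|x_{\sigma(i)}|$.

All our rates are expressed through the products
$$u_n(x)=\prod_{i=1}^n\frac{x-i}{x+i}\qquad(0\le n\le x).$$
They decrease in $n$ and increase in $x$, and $u_0(x)=1$, $u_k(k)=0$. Since $2i/x\le\ln\frac{x+i}{x-i}\le 2i/(x-i)$,
$$e^{-n(n+1)/(x-n)}\le u_n(x)\le e^{-n(n+1)/x}\qquad(n<x).\tag{1}$$

Throughout, $1\le k\le m-2$, $\delta=1-k/m$ and $\Lambda_n=1+n^2/m$. The letters $c,C$ denote positive universal constants that may change between occurrences.

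## 3 Problem Setting and Learning to Rank Algorithm

**Formal problem setting:** The learner knows a class $\Pi$ of at most $N$ rankers, each mapping instances to permutations. An oblivious adversary fixes $(X_t,R_t)_{t\le T}$. In round $t$ the learner sees $X_t$, outputs $\sigma_t$, and observes $R_{t,\sigma_t(1)},\dots,R_{t,\sigma_t(k)}$. Its regret is
$$\max_{\pi\in\Pi}\sum_{t=1}^T\mathrm{NDCG}(\pi(X_t),R_t)-\mathbb E\sum_{t=1}^T\mathrm{NDCG}(\sigma_t,R_t).$$
Let $\mathcal R=\mathcal R(m,k,N,T)$ be the minimax regret, maximized over such classes and over the feature dimension. We assume $N\ge2$ and $\tau=T/\log_2N\ge2$.

Algorithm 1 is exponential weights with forced exploration, as in Cesa-Bianchi, Lugosi and Stoltz (2006). It needs an estimator $\hat v$ of $v(R)$ that uses only a uniformly random $k$-subset $S$ and the relevances in $S$.

> **Algorithm 1: NDCG with top-$k$ feedback**
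>
> Parameters: estimator $\hat v$, exploration rate $\gamma$, learning rate $\eta$. Set $Y(\pi)=0$ for all $\pi\in\Pi$. For $t=1,\dots,T$:
> 1. Receive $X_t$.
> 2. With probability $1-\gamma$, draw $\pi$ from $P_t(\pi)\propto e^{\eta Y(\pi)}$, output $\pi(X_t)$, and set $\tilde v_t=0$.
> 3. Otherwise output a uniformly random permutation, compute $\hat v$ from its top $k$ documents, and set $\tilde v_t=\hat v/\gamma$.
> 4. Add $\langle D_{\pi(X_t)},\tilde v_t\rangle$ to $Y(\pi)$ for every $\pi$.

**Lemma 1.** *Suppose that for every $R$ we have $\|\mathbb E\hat v-v(R)\|_D\le\beta$, and that $\|\hat v\|_D\le H$ always, where $H\ge1$. With $\gamma=\min\{1,(H^2\ln N/T)^{1/3}\}$ and $\eta=\gamma^2/H^2$, Algorithm 1 has regret at most $2\beta T+3T(H^2/\tau)^{1/3}$.*

**Relation between feedback and the normalizer:** Our estimators combine the normalizers of all sublists of the judged set. For $S\subseteq[m]$ and $h:\{0,\dots,|S|-1\}\to\mathbb R$, define $\Psi_Sh\in\mathbb R^m$ as follows. Its $j$th entry is zero unless $j\in S$ and $R_j>0$, in which case
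$$(\Psi_Sh)_j=G(R_j)\sum_{I\subseteq S\setminus\{j\}}h(|I|)\sum_{A\subseteq I}\frac{(-1)^{|A|}}{Z((S\setminus I)\cup A)}.\tag{2}$$
This is linear in $h$ and uses only the relevances in $S$.

Let $\mathbf 1_0$ be the indicator of $\{0\}$, and let $\|h\|_*^2=\sum_r\binom{r+2}2h(r)^2$, summed over the domain of $h$. Write $\mathrm{Hyp}(M,r,K)$ for the law of the number of marked items in a uniform $K$-subset of $M$ items, $r$ of which are marked.

**Lemma 2.** *For every $R$ the following hold.*

1. $\Psi_{[m]}\mathbf 1_0=v(R)$.
2. $\|\Psi_Sh\|_D\le4\bar G\|h\|_*$ *for all $S$ and $h$.*
3. *If $S$ is a uniform $k$-subset, then $\mathbb E[\frac mk\Psi_Sg]=\Psi_{[m]}\bar g$, where $\bar g(r)=\mathbb E\,g(J)$ for $J\sim\mathrm{Hyp}(m-1,r,k-1)$.*

It therefore suffices to find a small $g$ for which $\bar g$ is close to $\mathbf 1_0$.

**Illustrative example:** If $S=\{i,j\}$ and $R_j>0$, then
$$(\Psi_Sh)_j=G(R_j)\left(\frac{h(0)-h(1)}{Z(\{i,j\})}+\frac{h(1)}{Z(\{j\})}\right).$$
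The choice $h=\mathbf 1_0$ normalizes by the judged documents alone. Other choices extrapolate from shorter sublists towards the full list.

## 4 Estimators of the Normalized Gain

### 4.1 Hahn Polynomials

Fix $\theta>0$ and write $(x)_r=x(x+1)\cdots(x+r-1)$. For an integer $M\ge0$, put
$$\omega(r)=\frac{(\theta)_r}{r!},\qquad W_M=\sum_{r=0}^M\omega(r)=\prod_{j=1}^M\Big(1+\frac\theta j\Big),\qquad p_M(r)=\frac{\omega(r)}{W_M}.$$
The Hahn polynomials with parameters $(\theta-1,0)$ are
$$Q^M_i(r)=\sum_{l=0}^i(-1)^l\binom il\frac{(i+\theta)_l}{(\theta)_l}\frac{\binom rl}{\binom Ml}\qquad(0\le i\le M).$$
The polynomial $Q_i^M$ has degree $i$, and $Q_i^M(0)=1$.

We use two classical identities (Koekoek, Lesky and Swarttouw, 2010, §9.5). The first is orthogonality:
$$\sum_{r=0}^Mp_M(r)Q^M_i(r)Q^M_j(r)=\frac{\mathbb 1(i=j)}{\kappa_i\,b_i(M)},\tag{3}$$
where
$$\kappa_i=\frac{(2i+\theta)(\theta)_i^2}{\theta\,(i!)^2},\qquad b_i(M)=\prod_{j=1}^i\frac{M+1-j}{M+\theta+j}.$$
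The second is the Rodrigues formula, summed by parts. With $\partial h(x)=h(x)-h(x+1)$,
$$\sum_{r=0}^M\omega(r)Q^M_i(r)h(r)=\sum_{x=0}^{M-i}\frac{(\theta+i)_x}{x!}\,\frac{\binom{M-x}i}{\binom Mi}\,\partial^ih(x).\tag{4}$$

If $J\sim\mathrm{Hyp}(M,r,K)$, then $\mathbb E\binom Jl/\binom Kl=\binom rl/\binom Ml$ for $l\le K$. Hence
$$\mathbb E\,Q_i^K(J)=Q_i^M(r)\qquad(i\le K\le M).\tag{5}$$

### 4.2 The Estimator

Take $\theta=3$, so that $\omega(r)=\binom{r+2}2$, and take $M=m-1$ and $K=k-1$. By (3),
$$\mathbf 1_0=\sum_{i=0}^Ma_iQ_i^M,\qquad a_i=\frac{\kappa_ib_i(M)}{W_M}.$$
For $1\le n\le k$, keep the first $n$ terms and define
$$g_n=\sum_{i<n}a_iQ_i^K,\qquad \hat v_n=\frac mk\Psi_Sg_n.$$

**Lemma 3.** *For every $R$ and every $k$-subset $S$,*
$$\|\mathbb E\hat v_n-v(R)\|_D^2\le C\bar G^2\Lambda_n^3\,u_n(m),\qquad \|\hat v_n\|_D^2\le C\bar G^2\Lambda_n^3\max\Big\{1,\frac{u_{n-1}(m)^2}{u_{n-1}(k)}\Big\}.$$

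### 4.3 Computational Complexity

After terms in (2) are collected, the coefficient of $1/Z(A')$ depends only on $|A'|$. The value $Z(A')$ depends only on how many documents of each grade $A'$ contains. Each entry of $\hat v_n$ is thus a sum of at most $(k+1)^{R_{\max}+1}$ terms with binomial multiplicities. For a fixed number of grades, a round of Algorithm 1 takes $N$ ranker evaluations and $O(Nm)+\mathrm{poly}(m)$ arithmetic operations.

### 4.4 Regret Bounds

Define the *critical degree* and the corresponding accuracy by
$$n_*=\min\big\{n\le k:\ \tau\,u_n(k)\le\sqrt{u_n(m)}\big\},\qquad \varepsilon=\sqrt{u_{n_*}(m)},\qquad\Lambda=\Lambda_{n_*}.\tag{6}$$
The condition fails at $n=0$ and holds at $n=k$, so $1\le n_*\le k$.

The factor $\Lambda$ is logarithmic. Minimality of $n_*$ gives $\tau>u_{n_*-1}(k)^{-1/2}$, so (1) yields
$$n_*^2\le1+4k\ln\tau,\qquad \Lambda\le\min\{2+4\ln\tau,\ 1+2\ln(1/\varepsilon)\}.\tag{7}$$

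**Theorem 4.1.** *For every class of at most $N$ rankers and every sequence of instances and relevance vectors, Algorithm 1 with the estimator $\hat v_{n_*}$ has regret at most*
$$\frac{C\bar G\Lambda^{3/2}}{\sqrt\delta}\;T\big(\tau^{-1/3}+\varepsilon\big).$$

## 5 Impossibility of Smaller Regret

**Theorem 5.1.** *Even with binary relevance and a class of linear rankers,*
$$\mathcal R\ge\frac{c\,\delta^3}{\Lambda^{7/2}(\ln m)^{5/2}}\;T\big(\tau^{-1/3}+\varepsilon\big).$$

When feedback is scarce, the logarithmic loss can be removed.

**Theorem 5.2.** *There is a universal $c>0$ such that $k\min\{k,\ln(m\tau)\}\le cm$ implies $\mathcal R\ge cT$.*

Evaluating (6) gives the regimes listed in the introduction.

**Corollary 5.3.** *Fix $R_{\max}$.*

1. *If $k\le m/2$, then $\varepsilon=\exp\big(-\Theta(\frac km\min\{k,\ln\tau\})\big)$, and $\mathcal R/T\to0$ whenever $\frac km\min\{k,\ln\tau\}\to\infty$.*
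2. *Let $m\to\infty$ with $k/m\to\alpha\in(0,1)$, $\ln\ln m=o(\ln\tau)$ and $\ln\tau=o(m)$. Then*
$$\mathcal R/T=\tau^{-\min\left\{\frac13,\ \frac\alpha{2-\alpha}\right\}+o(1)}.$$
3. *If $\tau\ge4^k$, then $\varepsilon=\sqrt{u_k(m)}$. For $k=o(m)$, this equals $\exp\big(-(1+o(1))\frac{k(k+1)}{2m}\big)$.*

**The adversary's strategies:** Split the documents into two blocks $E_+,E_-$ of size $\ell$ and a background $B$ of size $M=m-2\ell\ge k$. Let $\mathrm{sgn}(j)=\pm1$ for $j\in E_\pm$. Fix $\rho\in(0,1]$, a probability vector $\mu$ on $\{0,\dots,M\}$, and a signed vector $\psi$ with $|\psi|\le\mu/2$. For $y=\pm1$, the distribution $\mathbb P_y$ generates a binary $R$ as follows.

- With probability $1-\rho$, exactly the documents in $B$ are relevant.
- With probability $\rho$, draw a pair $(j,r)$, with $j\in E_+\cup E_-$, from the distribution $(\mu(r)+y\,\mathrm{sgn}(j)\psi(r))/(2\ell)$. The relevant documents are $j$ and a uniform $r$-subset of $B$.

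The first case makes it costly to place documents of $E_\pm$ at the top. In the second case, the value of $j$ depends on how many background documents are relevant along with it.

Put $K=k-1$ and $f(r)=1/z(r+1)$. For a vector $\psi$, let $\tilde\psi=\sum_r\psi(r)\,\mathrm{Hyp}(M,r,K)$. The *signal* and the *information* of the construction are
$$\varepsilon_0=\langle\psi,f\rangle,\qquad\iota=\sum_{J=0}^K\frac{\tilde\psi(J)^2}{\tilde\mu(J)}\quad(0/0=0).$$
The mean $v^y=\mathbb E_yv(R)$ is constant on $B$, and
$$v^y_j=\frac\rho{2\ell}\big(\langle\mu,f\rangle+y\,\mathrm{sgn}(j)\,\varepsilon_0\big)\qquad(j\in E_+\cup E_-).\tag{8}$$

**Lemma 4.** *Let $a(\sigma)$ be the number of documents of $E_+\cup E_-$ in the top $k$ of $\sigma$. The KL divergence between the laws of the feedback under $\mathbb P_+$ and $\mathbb P_-$ is at most $8\rho\,\iota\,a(\sigma)/\ell$.*

The next lemma is the converse of Lemma 3.

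**Lemma 5.** *Let $1\le n\le k$ and $\ell=\max\{1,\lfloor\delta m/(4\Lambda_n)\rfloor\}$. Then $M+1-k\ge\delta m/2\ge1$, and there are admissible $\mu,\psi$ with*
$$\varepsilon_0\ge\frac{c\,\delta}{\Lambda_n^{3/2}\sqrt{\ln m}}\sqrt{u_n(m)},\qquad\iota\le\frac{C\,u_n(k)}{\delta\,u_n(m)}.$$

To find the better block, the learner must pay for about $1/\iota$ informative rounds. Otherwise it loses about $\varepsilon_0$ per round. The critical degree (6) balances these two costs.

**Discussion:** When a fraction $\alpha\le1/2$ of each list is judged, reaching average regret $\xi$ takes about $\xi^{-(2-\alpha)/\alpha}\log N$ rounds in the worst case, within the range of Corollary 5.3(2). The exponent is $3$ for half of the list, $7$ for a quarter and $19$ for a tenth.

For $N=2$, our lower bounds use a single instance and two fixed permutations. Taking $N=m!$ in Theorem 4.1 then shows that the same exponents govern the fixed-list game of Chaudhuri and Tewari (2015) when $\ln m\ll\ln T\ll m$.

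The results concern NDCG without a cut-off. We do not determine the rates for truncated NDCG or for average precision.

## 6 Minimax Regret for an NDCG Calibrated Surrogate

In the surrogate game the learner plays scores $s_t\in\mathbb R^m$, and the top $k$ documents under those scores are judged. The rows of $X_t$ have Euclidean norm at most $R_D$. Regret is
$$\mathbb E\sum_t\phi(s_t,R_t)-\min_{\|w\|_2\le U}\sum_t\phi(X_tw,R_t).$$
We take $\phi(s,R)=\|s-v(R)\|_2^2$, which is NDCG calibrated (Ravikumar, Tewari and Yang, 2011).

**Theorem 6.1.** *Let $d\ge3$, $U\ge2$, $R_D\ge1$, $T\ge2$, and $n_\circ=\min\{n\le k:Tu_n(k)\le1\}$. Up to factors polynomial in $m,d,U,R_D,\bar G$ and $\ln T$, the minimax regret for $\phi$ is*
$$\sqrt T+T\,u_{n_\circ}(m).$$
*For fixed $R_{\max}$, it is attained by an algorithm with polynomial cost per round. In particular, suppose $k/m\to\alpha\in(0,1)$, $\ln m\ll\ln T\ll m$, and $d,U,R_D,\bar G\le\mathrm{poly}(m)$. Then the minimax regret is $T^{\max\{1/2,\,1-\alpha\}+o(1)}$.*

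## References

- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.
- S. Chaudhuri and A. Tewari. Online ranking with top-1 feedback. *AISTATS*, 2015.
- S. Chaudhuri and A. Tewari. Online learning to rank with feedback at the top. *AISTATS*, 2016.
- S. Chaudhuri and A. Tewari. Online learning to rank with top-k feedback. *JMLR*, 2017.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
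- R. Koekoek, P. Lesky and R. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.
- A. Marshall and I. Olkin. A multivariate exponential distribution. *JASA*, 1967.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- P. Ravikumar, A. Tewari and E. Yang. On NDCG consistency of listwise ranking methods. *AISTATS*, 2011.
- R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*, 2nd edition. De Gruyter, 2012.
- C. Williamson. Sharp indistinguishability bounds from non-uniform approximations. arXiv:2103.07842, 2021.
- C. Williamson. Symmetric bounded indistinguishability: hypergeometric smoothing and Hahn polynomials. arXiv:2605.13771, 2026.
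- M. Zhang and A. Tewari. On the minimax regret in online ranking with top-k feedback. arXiv:2309.02425, 2023.

## 7 Supplementary

### Proof of Lemma 1

If $H^2\ln N\ge T$, the claimed bound exceeds $T$. Otherwise, let $\hat y_t(\pi)=\langle D_{\pi(X_t)},\tilde v_t\rangle$. Since $\eta|\hat y_t|\le\gamma/H\le1$, the usual potential argument with $e^x\le1+x+x^2$ gives, for each $\pi$,
$$\sum_t\hat y_t(\pi)-\sum_t\langle P_t,\hat y_t\rangle\le\frac{\ln N}\eta+\eta\sum_t\langle P_t,\hat y_t^2\rangle.$$
Given the past, $\hat y_t(\pi)$ has mean within $\beta$ of $\mathrm{NDCG}(\pi(X_t),R_t)$ and second moment at most $H^2/\gamma$. Exploration costs at most $\gamma T$. The regret is therefore at most
$$2\beta T+\gamma T+\frac{\ln N}{\eta}+\frac{\eta TH^2}{\gamma}=2\beta T+3\gamma T.$$
Finally, $\ln N/T\le1/\tau$. ∎

### Proof of Lemma 2

**The normalizer is a failure rate.** We have
$$\frac1{\ln(1+i)}=\int_0^\infty(1+i)^{-a}\,da=\int_0^\infty\!\!\int_0^\infty e^{-(1+i)t}\frac{t^{a-1}}{\Gamma(a)}\,dt\,da.$$
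Substituting $x=e^{-t}$ gives $D(i)=\int x^{i-1}\nu(dx)$ for a probability measure $\nu$ on $(0,1)$. Hence $z(r)=\int\frac{1-x^r}{1-x}\nu(dx)$.

Let $F_g=\{i:R_i\ge g\}$. Sorting $A$ by relevance and using $G(g)-G(g-1)=2^{g-1}$ gives
$$Z(A)=\sum_{g\ge1}2^{g-1}z(|A\cap F_g|).$$
For nonempty $I\subseteq[m]$, define
$$\lambda_I=\sum_{g\ge1:\,I\subseteq F_g}2^{g-1}\int(1-x)^{|I|-1}x^{|F_g|-|I|}\,\nu(dx)\ \ge0.$$
A random subset of $F_g$ that contains each element independently with probability $1-x$ meets $A$ with probability $1-x^{|A\cap F_g|}$. Therefore
$$\sum_{I:\,I\cap A\ne\emptyset}\lambda_I=Z(A).$$

Now use the shock model of Marshall and Olkin (1967). Give each $I$ an independent exponential clock of rate $\lambda_I$. When it rings, all documents in $I$ die. Let $\xi_j$ be the death time of $j$. Irrelevant documents never die. While all documents of a set $A$ are alive, the waiting time for the first death in $A$ is exponential with rate $Z(A)$.

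By inclusion–exclusion, the probability that the dead documents of $S$ at time $t$ are exactly $I$ is $\sum_{A\subseteq I}(-1)^{|A|}e^{-tZ((S\setminus I)\cup A)}$. Integrating over $t$ turns (2) into
$$(\Psi_Sh)_j=G(R_j)\;\mathbb E\int_0^{\xi_j}h\big(\#\{i\in S\setminus\{j\}:\xi_i\le t\}\big)\,dt\tag{9}$$
for every relevant $j\in S$.

**Part 1.** For $S=[m]$ and $h=\mathbf 1_0$, the integral in (9) equals $\min_i\xi_i$. Its mean is $1/Z([m])$.

**Part 2.** Let $S$ contain $r$ relevant documents. We may assume $r\ge1$. While a relevant $j\in S$ is alive, the number $s$ of dead documents in $S$ is less than $r$. This number never decreases, and it leaves the value $s$ at rate at least $z(r-s)$. The expected time spent at $s$ is thus at most $1/z(r-s)$. Since $Z(S)\le\bar Gz(r)$ and $z(r)/r$ is nonincreasing,
$$\|\Psi_Sh\|_D\le Z(S)\sum_{s<r}\frac{|h(s)|}{z(r-s)}\le\bar G\sum_{s<r}\frac r{r-s}|h(s)|.$$
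The claim follows from Cauchy–Schwarz, because
$$\sum_{s<r}\frac{r^2}{(r-s)^2\binom{s+2}2}\le2\sum_{s<r}\Big(\frac1{r-s}+\frac1{s+1}\Big)^2\le\frac{8\pi^2}6<16.$$

**Part 3.** Draw $S$ independently of the clocks. The event $j\in S$ has probability $k/m$. Given this event and the clocks, the count in (9) has law $\mathrm{Hyp}(m-1,r_t,k-1)$, where $r_t$ is the number of dead documents in $[m]\setminus\{j\}$ at time $t$. Averaging over $S$ replaces the integrand by $\bar g(r_t)$. ∎

### Proof of Lemma 3

For $\theta=3$ we have $\kappa_i=\frac{2i+3}3\binom{i+2}2^2\le(i+1)^5$ and $W_M=\binom{m+2}3\ge m^3/6$. Also $W_K/W_M\le6(k/m)^3$. For integers $i<x$,
$$b_i(x-1)=u_i(x)\frac{(x+1)(x+2)}{(x+i+1)(x+i+2)}\in\Big[\frac{u_i(x)}4,\ u_i(x)\Big].$$

**Bias.** By (5), $\bar g_n=\sum_{i<n}a_iQ_i^M$. By (3), $\|Q_i^M\|_*^2=1/a_i$. Since $\frac{m-i}{m+i}\le e^{-2i/m}$, we have $u_{n+j}(m)\le u_n(m)e^{-j^2/m}$. Thus
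$$\|\mathbf 1_0-\bar g_n\|_*^2=\sum_{i\ge n}a_i\le\frac{6u_n(m)}{m^3}\sum_{j\ge0}(n+j+1)^5e^{-j^2/m}\le C\Big(1+\frac n{\sqrt m}\Big)^5u_n(m).$$
Lemma 2 gives $\mathbb E\hat v_n-v(R)=\Psi_{[m]}(\bar g_n-\mathbf 1_0)$, and then the first bound.

**Size.** Put $V_i=u_i(m)^2/u_i(k)$ for $i<k$. By (3),
$$\|g_n\|_*^2=\frac{W_K}{W_M^2}\sum_{i<n}\frac{\kappa_ib_i(M)^2}{b_i(K)}\le144\Big(\frac km\Big)^3\frac{n^6}{m^3}\max_{i<n}V_i.$$
The sign of $V_i-V_{i-1}$ is the sign of
$$(m-i)^2(k+i)-(m+i)^2(k-i)=2i\,(m^2+i^2-2mk).$$
It changes at most once, from negative to positive. Hence $\max_{i<n}V_i=\max\{1,V_{n-1}\}$. Lemma 2(2) gives the second bound. ∎

### Proof of Theorem 4.1

Let $n=n_*$. By minimality, and because $u_{n-1}(m)\le2u_n(m)/\delta$,
$$\frac{u_{n-1}(m)^2}{u_{n-1}(k)}<\tau\,u_{n-1}(m)^{3/2}\le\tau(2/\delta)^{3/2}\varepsilon^3.$$
By Lemma 3, we can apply Lemma 1 with $\beta=C\bar G\Lambda^{3/2}\varepsilon$ and $H^2=C\bar G^2\Lambda^3(1+\tau\delta^{-3/2}\varepsilon^3)$. This gives the stated bound. ∎

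### Proof of Lemma 4

The law of the background does not depend on $y$, which settles the case $a(\sigma)=0$.

Otherwise the top $k$ contains at most $K$ background documents. Extend them to a set $S'\subseteq B$ of size $K$. Fix a matching between $E_+$ and $E_-$, and let $A$ be the union of the matched pairs that meet the top $k$. Then $|A|\le2a(\sigma)$.

Reveal which of the two cases occurred, the relevances in $S'$, and the identity of $j$ if $j\in A$. The true feedback is a function of these data, so it suffices to bound their divergence.

Outcomes in the first case have the same probability under both signs. So do outcomes with $j\notin A$, because the terms in $\psi$ cancel within each matched pair. For $j\in A$, the pattern on $S'$ is uniform given its count $J$, and $(j,J)$ has probability
$$\frac\rho{2\ell}\big(\tilde\mu(J)+y\,\mathrm{sgn}(j)\tilde\psi(J)\big).$$
Since $|\tilde\psi|\le\tilde\mu/2$, the $\chi^2$ divergence is at most $|A|\cdot\frac\rho{2\ell}\cdot8\iota$. The KL divergence is no larger. ∎

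### Two auxiliary lemmas

**Lemma 6.** *Fix $\theta>0$ and $K\le M$. Let $\psi$ be orthogonal, in the standard inner product, to all polynomials of degree less than $n$. If $n>K$, then $\tilde\psi=0$. Otherwise*
$$\sum_J\frac{\tilde\psi(J)^2}{p_K(J)}\le\frac{b_n(K)}{b_n(M)}\sum_r\frac{\psi(r)^2}{p_M(r)}.$$
*Moreover, $\tilde p_M=p_K$.*

*Proof.* By (3) and Parseval's identity,
$$\sum_r\frac{\psi(r)^2}{p_M(r)}=\sum_{i\le M}\kappa_ib_i(M)\langle\psi,Q_i^M\rangle^2,$$
and likewise for $\tilde\psi$ with $K$ in place of $M$. By (5), $\langle\tilde\psi,Q^K_i\rangle=\langle\psi,Q^M_i\rangle$ for $i\le K$, and this vanishes for $i<n$. Each factor of $b_i(x)$ increases with $x$, so $b_i(K)/b_i(M)$ is nonincreasing in $i$. This proves the claims about $\psi$.

Finally, $p_M$ is the law of the number of heads in $M$ tosses of a coin whose bias is drawn from $\mathrm{Beta}(\theta,1)$. Keeping $K$ of the tosses gives $p_K$. ∎

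**Lemma 7.** *Consider two environments $y=\pm$ that differ only in $T_0$ specified rounds, in which the relevance vectors are drawn independently from $\mathbb P_y$. Suppose each action $x$ has costs $\Delta_\pm(x)\ge0$ with $\Delta_+(x)+\Delta_-(x)\ge g$. Let $\mathrm{kl}(x)$ be the KL divergence of its feedback under $\mathbb P_+$ from that under $\mathbb P_-$. Let $L_y=\mathbb E_y\sum_t\Delta_y(x_t)$, where all sums run over the specified rounds.*

1. *If $\mathbb E_+\sum_t\mathrm{kl}(x_t)\le1/2$, then $L_++L_-\ge gT_0/2$.*
2. *If $\mathrm{kl}(x)\le\chi\Delta_+(x)$ for all $x$, then $L_++L_-\ge\frac12\min\{gT_0,1/\chi\}$.*

*Proof.* In part 1, the chain rule and Pinsker's inequality show that the two laws of the history have total variation distance at most $1/2$. Integrate $\sum_t(\Delta_++\Delta_-)(x_t)\ge gT_0$ against the minimum of these two laws. For part 2, either $L_+>1/(2\chi)$ or part 1 applies. ∎

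### Proof of Lemma 5

Write $\Lambda=\Lambda_n$ in this proof. Either $\ell=1$ or $2\ell\le\delta m/(2\Lambda)$. Since $\delta m=m-k\ge2$, both cases give $M+1-k\ge\delta m/2$ and $M\ge m/3$.

**Step 1: removing the two blocks costs little.** We claim that
$$u_n(M+1)\ge c\,\delta\,u_n(m).\tag{10}$$
If $\ell=1$, telescoping gives $u_n(m)/u_n(m-1)\le(m-1)/(m-1-n)\le2/\delta$. Otherwise $M\ge m/2$, and for $M+1\le x\le m$,
$$\frac d{dx}\ln u_n(x)=\sum_{i\le n}\frac{2i}{x^2-i^2}\le\frac{8n^2}{\delta m^2}.$$
The interval has length at most $\delta m/(2\Lambda)$, so $\ln u_n$ changes by at most $4$. This proves (10).

**Step 2: differences of $f$.** Extend $z$ by
$$z(s)=\sum_{i\ge1}\big(D(i)-D(i+s)\big),\qquad s\in\mathbb C\setminus(-\infty,-1].$$
The terms are $O(1/(i\ln^2i))$ locally uniformly, so $z$ is analytic. At positive integers the series telescopes to the earlier definition. We have $z(0)=0$, $0<z'(0)<\infty$, and $z>0$ on $(0,\infty)$. If $\operatorname{Im}s>0$, then $\operatorname{Im}\ln(1+i+s)>0$ for each $i$, so $\operatorname{Im}z(s)>0$.

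We use the following characterization of Stieltjes functions (Schilling, Song and Vondraček, 2012, Corollary 7.4). Suppose $F$ is positive on $(0,\infty)$, has a limit in $[0,\infty]$ at $0+$, and extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}s\cdot\operatorname{Im}F(s)\le0$. Then
$$F(s)=b+\int_{[0,\infty)}\frac{\vartheta(dt)}{s+t}$$
for some $b\ge0$ and some positive measure $\vartheta$.

Apply this to $F=1/z$. The measure has an atom at zero of mass $c_0=\lim_{s\downarrow0}sF(s)=1/z'(0)>0$. Now $f(x)=F(x+1)$, and
$$\partial^i\frac1{x+1+t}=\frac{i!}{(x+1+t)_{i+1}}\ge0.$$
Keeping only the atom gives
$$\partial^if(x)\ge c_0\frac{i!\,x!}{(x+i+1)!}.$$

**Step 3: Hahn coefficients of $f$.** Take $\theta=1/(1+\ln m)$. Then $W_M\le e$. For $i\ge1$ we have $\kappa_i\ge2\theta/i$, because $(\theta)_i\ge\theta\,(i-1)!$.

Let $1\le i\le M$. A union bound gives $\binom{M-x}i/\binom Mi\ge1-ix/M$, which is at least $1/2$ for $x\le M/(2i)$. Also $(\theta+i)_x\ge(i+x-1)!/(i-1)!$. All terms on the right of (4) are nonnegative for $h=f$, so
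$$\hat f_i:=\sum_rp_M(r)Q^M_i(r)f(r)\ge\frac{c_0}{2e}\sum_{0\le x\le M/(2i)}\frac i{(i+x)(i+x+1)}\ge\frac{c_0}{2e}\cdot\frac M{M+2i^2}.\tag{11}$$

**Step 4: the construction.** Project $f$ in $L^2(p_M)$ onto the span of $\{Q^M_i:i\ge n\}$. The projection is nonzero by (11). Normalize it to a unit vector $\varphi$, and put
$$\psi=\frac{p_M\varphi}4,\qquad\mu=\frac{p_M(1+|\varphi|)}{1+\mathbb E_{p_M}|\varphi|}\ \ge\ \frac{p_M(1+|\varphi|)}2.$$
Then $|\psi|\le\mu/2$ and $\tilde\mu\ge p_K/2$, and $\psi$ is orthogonal to all polynomials of degree less than $n$.

Since $0<\theta\le1$,
$$b_i(M)\ge u_i(M+1),\qquad b_n(K)\le\frac{k+n}k\,u_n(k)\le2u_n(k).$$
Lemma 6 and (10) now give the bound on $\iota$. In particular, $\iota=0$ when $n=k$.

**Step 5: the signal.** By (3),
$$16\,\varepsilon_0^2=\sum_{i\ge n}\kappa_i\,b_i(M)\,\hat f_i^2.$$
Keep only the indices $n\le i\le n+j_0$, where $j_0=\lfloor\min\{n,\delta m/(4n)\}\rfloor$. They satisfy $i\le2n$ and $M+1-i\ge\delta m/4$. For these indices $\kappa_i\ge\theta/n$, and $\hat f_i\ge c/\Lambda$ by (11). Moreover,
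$$b_i(M)\ge u_i(M+1)\ge u_n(M+1)\,e^{-16nj_0/(\delta m)}\ge e^{-4}u_n(M+1).$$
There are $j_0+1\ge n\delta/(4\Lambda)$ such indices. Hence $\varepsilon_0^2\ge c\,\theta\,\delta\,\Lambda^{-3}u_n(M+1)$. Since $\varepsilon_0>0$, (10) finishes the proof. ∎

### Proof of Theorem 5.1

Take $\ell$ from Lemma 5 with $n=n_*$, so that $\ell/m\ge\delta/(8\Lambda)$. Set $\rho=\ell/(2m)\le1/4$. For now, let $\mu,\psi$ be any admissible pair with $\varepsilon_0>0$.

**One round.** By (8), the entries of $v^y$ on $E_+\cup E_-$ are at most $3/(8m)$. Its entries on $B$ are at least $(1-\rho)/z(M)\ge3/(4m)$. Therefore
$$v^y=\text{const}\cdot\mathbf 1+\frac{\varepsilon_0}{2m}\mathbf 1_{B\cup E_y}+\lambda\mathbf 1_B,\qquad\lambda\ge\frac1{4m}.\tag{12}$$
An optimal ranking lists $B$, then $E_y$, then $E_{-y}$. Let $e_\sigma(A)=z(|A|)-\langle D_\sigma,\mathbf 1_A\rangle\ge0$. The expected regret of $\sigma$ against this ranking is
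$$\Delta_y(\sigma)=\lambda\,e_\sigma(B)+\frac{\varepsilon_0}{2m}\,e_\sigma(B\cup E_y).$$

On $[1,m]$ we have $-D'\ge\zeta/m$, where $\zeta=c/\ln^2m$. Each document of $E_+\cup E_-$ in the first $M$ positions displaces a background document to a position after $M$. Hence
$$e_\sigma(B)\ge a(\sigma)\big(D(k)-D(M+1)\big)\ge a(\sigma)\,\delta\zeta/2.$$
Lemma 4 then gives
$$\mathrm{kl}(\sigma)\le\frac{4\iota\,a(\sigma)}m\le\frac{32\,\iota}{\delta\zeta}\,\Delta_+(\sigma).\tag{13}$$

Next, $e_\sigma(B\cup E_y)$ equals the total discount given to $E_{-y}$ minus the sum of the last $\ell$ discounts. The two blocks together receive at least the sum of the last $2\ell$ discounts. Thus
$$\Delta_+(\sigma)+\Delta_-(\sigma)\ge\frac{\varepsilon_0}{2m}\sum_{i=M+1}^{M+\ell}\big(D(i)-D(i+\ell)\big)\ge\frac{\zeta\varepsilon_0\ell^2}{2m^2}.\tag{14}$$

**Many instances.** Let $q=\lfloor\log_2N\rfloor$ and $T_0=\lfloor T/q\rfloor$. Then $q\ge T/(2\tau)$, $qT_0\ge T/2$ and $T_0\le2\tau$. Present each of $q$ instances for $T_0$ rounds, and use $R_t=0$ in any remaining rounds. Instance $i$ has its own uniform sign $y_i$, and its relevance vectors are drawn independently from $\mathbb P_{y_i}$.

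A document's feature vector is the basis vector of $\mathbb R^{3q}$ indexed by its instance and its block. For each sign vector, some linear ranker is then optimal on every instance. Let $\Pi$ consist of these $2^q\le N$ rankers.

Fix $i$ and all signs other than $y_i$, and apply Lemma 7(2) with (13) and (14). Averaging over the signs and summing over $i$ bounds the expected regret from below. Some deterministic sequence does at least as badly, so
$$\frac{\mathcal R}T\ge c\,\zeta\min\Big\{\frac{\delta^2\varepsilon_0}{\Lambda^2},\ \frac\delta{\tau\iota}\Big\}.\tag{15}$$

**Two choices.** First take $\mu=\mathbf 1_0$ and $\psi=\frac12\tau^{-1/3}\mathbf 1_0$. Then $\varepsilon_0=\frac12\tau^{-1/3}$ and $\iota=\varepsilon_0^2$, so (15) is at least $c\zeta\delta^2\Lambda^{-2}\tau^{-1/3}$.

Next take the pair from Lemma 5. By (6), $\tau\iota\le C/(\delta\varepsilon)$, so (15) is at least $c\zeta\delta^3\Lambda^{-7/2}(\ln m)^{-1/2}\varepsilon$. The larger of the two bounds gives the theorem. ∎

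### Proof of Theorem 5.2

The hypothesis forces $m\ge1/c$, so we may assume that $m$ is large. Take $\ell=\rho=1$, $M=m-2$ and $n=\lceil\sqrt M/3\rceil$.

We use the Ehlich–Zeller and Rivlin–Cheney bound, as stated by Nisan and Szegedy (1994). Suppose a polynomial takes values in an interval of length $b$ at $0,1,\dots,M$, and its derivative has absolute value at least $a$ somewhere in $[0,M]$. Then its degree is at least $\sqrt{aM/(a+b)}$.

We have $0\le f\le1$ and $f(0)-f(1)>0.38$. A polynomial within $1/10$ of $f$ on $\{0,\dots,M\}$ therefore has degree at least $\sqrt{0.18M/1.38}>\sqrt M/3$. By linear programming duality, there is a vector $\psi_0$ orthogonal to all polynomials of degree less than $n$, with $\|\psi_0\|_1=1$ and $\langle\psi_0,f\rangle\ge1/10$.

Take $\theta=1$, so that $p_M$ is uniform. Set $\psi=\psi_0/4$ and $\mu=(|\psi_0|+p_M)/2$. This pair is admissible, and $\varepsilon_0\ge1/40$.

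**Information.** If $k\le n$, then $\iota=0$ by Lemma 6. For small $c$, this covers the case $k^2\le cm$. Otherwise $k\ln(m\tau)\le cm$. Since $\sum_r\psi(r)^2/p_M(r)\le m$, Lemma 6 and (1) give
$$\iota\le2m\,\frac{u_n(k)}{u_n(m-1)}\le Cm\,e^{-M/(9k)}\le\frac1{64\tau}$$
for small enough $c$. By Lemma 4, $2\tau$ rounds contribute a total divergence of at most $32\tau\iota\le1/2$.

**Regret.** Since $\langle\mu,f\rangle\ge2\varepsilon_0$, the two entries in (8) are at least $1/80$, and they differ by $\varepsilon_0$. The background entries are at most $\max_r r/(Mz(r+1))\le1/(MD(m))$, which is below $1/80$ for large $m$. An optimal ranking therefore starts with $E_y,E_{-y}$, and
$$\Delta_+(\sigma)+\Delta_-(\sigma)\ge\varepsilon_0\big(e_\sigma(E_+)+e_\sigma(E_-)\big)\ge\varepsilon_0\big(D(1)-D(2)\big).$$
Use $q$ instances as in the previous proof, and apply Lemma 7(1) to each. This gives $\mathcal R\ge cT$. ∎

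### Proof of Corollary 5.3

**Part 1.** By (6), $\tau u_{n_*}(k)\le1$. If $n_*\le k/2$, then (1) gives $\ln\tau\le4n_*^2/k$. Otherwise $n_*^2\ge k^2/4$. Together with (7) and $n_*\le k$, this shows, for every $k$, that
$$n_*^2=\Theta(k\min\{k,\ln\tau\}).$$
For $k\le m/2$, (1) gives $\ln(1/\varepsilon)=\Theta(n_*^2/m)$. The limit follows from Theorem 4.1 and (7).

**Part 2.** Here $n_*\to\infty$ and $n_*=o(m)$. By (1), for both $n=n_*-1$ and $n=n_*$,
$$\ln\frac{\sqrt{u_n(m)}}{u_n(k)}=(1+o(1))\,n_*^2\Big(\frac1k-\frac1{2m}\Big).$$
By (6), $\ln\tau$ lies between these two values. Therefore
$$\ln\frac1\varepsilon=(1+o(1))\frac{n_*^2}{2m}=\Big(\frac\alpha{2-\alpha}+o(1)\Big)\ln\tau.$$
The prefactors in Theorems 4.1 and 5.1 are $\tau^{o(1)}$.

**Part 3.** For $n<k$ we have $u_n(k)\ge u_{k-1}(k)=1/\binom{2k-1}k>4^{-k}$. Hence $n_*=k$, and (1) gives the asymptotic form. ∎

### Proof of Theorem 6.1

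In this proof, $\lesssim$ and $\gtrsim$ hide the polynomial factors allowed in the statement.

**Upper bound.** Use the estimator $\hat v_{n_\circ}$. By Lemma 3 and the minimality of $n_\circ$, it has bias at most $\beta$ and size at most $H$, where $H\ge1$ and
$$\beta^2\lesssim u_{n_\circ}(m),\qquad H^2\lesssim1+T\,u_{n_\circ}(m)^2.$$

We run a variant of the online Newton step (Hazan, Agarwal and Kale, 2007). Let $\gamma=\min\{1,H/\sqrt T\}$ and $w_1=0$. With probability $1-\gamma$, play $X_tw_t$ and set $\tilde v_t=0$. Otherwise play uniform scores in $[0,1]^m$ and set $\tilde v_t=\hat v_{n_\circ}/\gamma$. Put
$$A_t=I+\tfrac12\sum_{s\le t}X_s^\top X_s,\qquad g_t=X_t^\top(X_tw_t-\tilde v_t).$$
Let $w_{t+1}$ be the projection of $w_t-A_t^{-1}g_t$ onto the ball of radius $U$, in the norm induced by $A_t$. All losses are $\lesssim1$, so the bound is trivial if $H\ge\sqrt T$. Assume $H<\sqrt T$.

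Fix a comparator $w$ and let $x_t=X_t(w_t-w)$. Since $\|\cdot\|_2\le\sqrt m\,\|\cdot\|_D$,
$$\begin{aligned}\phi(X_tw_t,R_t)-\phi(X_tw,R_t)&=2\langle X_tw_t-v(R_t),x_t\rangle-\|x_t\|_2^2\\&\le2\,\mathbb E_t\langle g_t,w_t-w\rangle-\tfrac12\|x_t\|_2^2+2m\beta^2.\end{aligned}$$
The projection inequality gives
$$2\langle g_t,w_t-w\rangle-\tfrac12\|x_t\|_2^2\le\|w_t-w\|^2_{A_{t-1}}-\|w_{t+1}-w\|^2_{A_t}+\|g_t\|^2_{A_t^{-1}}.$$
The matrices $A_t$ are deterministic, and
$$\mathbb E\|g_t\|^2_{A_t^{-1}}\le2m\big(U^2R_D^2+H^2/\gamma\big)\operatorname{tr}(A_t^{-1}X_t^\top X_t).$$
By concavity of $\ln\det$, the traces sum to at most $2\ln\det A_T\le2d\ln(1+TmR_D^2)$. Exploration adds at most $\gamma Tm$. Summing over $t$, the regret is
$$\lesssim\gamma T+H^2/\gamma+T\beta^2\lesssim\sqrt T+T\,u_{n_\circ}(m).$$

**Lower bound.** Use a single instance whose three features indicate the blocks. Take $\ell$ from Lemma 5 with $n=n_\circ$, and $\rho=\ell/(2m)$. Both $v^+$ and $v^-$ are realized by weight vectors of norm at most $2$. The expected regret of a score vector $s$ against $v^y$ is $\Delta_y(s)=\|s-v^y\|_2^2$. By (8),
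$$\Delta_+(s)+\Delta_-(s)\ge\tfrac12\|v^+-v^-\|_2^2\ge\frac{\varepsilon_0^2}{4m^2}.$$

If no document of $E_+\cup E_-$ is in the top $k$, then $\mathrm{kl}(s)=0$. If one is, it scores at least as high as some background document, so (12) gives $\Delta_+(s)\ge1/(32m^2)$. Lemma 4 gives $\mathrm{kl}(s)\le4\iota$. In both cases $\mathrm{kl}(s)\le128m^2\iota\,\Delta_+(s)$.

By Lemma 7(2), the regret is $\gtrsim\min\{T\varepsilon_0^2,1/\iota\}$. The pair $\mu=\mathbf 1_0$, $\psi=\frac12T^{-1/4}\mathbf 1_0$ makes this $\gtrsim\sqrt T$. The pair from Lemma 5 makes it $\gtrsim T\,u_{n_\circ}(m)$, because $Tu_{n_\circ}(k)\le1$.

**The exponent.** In the stated regime, (1) gives $n_\circ=o(m)$ and $n_\circ^2=(1+o(1))\,k\ln T$. Hence $u_{n_\circ}(m)=T^{-\alpha+o(1)}$, and all hidden factors are $T^{o(1)}$. ∎
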